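\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\mathscr{#1}}
\newcommand{\dC}[1]{\|#1\|_{\set{C}}}

\title{A Short Proof of Safety and Asymptotic Stability for Type-II Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Shaw Cortez, Tan, and Dimarogonas on Type-II zeroing control barrier functions. For a locally Lipschitz closed loop and a closed safe set with regular boundary, safety follows from one inequality along a tilted copy of the trajectory. Under their compactness, sign, and LaSalle-type conditions, and provided solutions near the safe set exist for all time, asymptotic stability follows by maximizing the barrier function over the states trapped in a layer. The proof uses no theorem of Nagumo type, no auxiliary Lyapunov function, and no limit set. It also shows that the convergence is uniform, and that neither connectedness nor boundedness of solutions is needed.
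\end{abstract}

\section{Introduction}

Zeroing control barrier functions (ZCBFs) are a standard way to keep a nonlinear system inside a constraint set \cite{Ames2019}. They can also make that set asymptotically stable, which is the source of their robustness \cite{Xu2015}. Shaw Cortez, Tan, and Dimarogonas \cite{ShawCortez2022} introduced Type-II ZCBFs, for which the barrier inequality is imposed only in a layer around the boundary and need not force strict progress towards the set. Their main result \cite[Thm.~1]{ShawCortez2022} gives safety and, under a LaSalle-type condition on a compact layer, asymptotic stability of a possibly non-compact set.

However, the proof in \cite{ShawCortez2022} rests on several larger results. Safety is deduced from the invariance theorem of Brezis \cite{Brezis1970}, which goes back to Nagumo \cite{Nagumo1942} and has three standard proofs. Nagumo extracts a limit of polygonal approximations. Bony \cite{Bony1969} and Redheffer \cite{Redheffer1972} project onto the set and integrate a one-sided differential inequality for the distance. For sets defined by smooth inequalities, one can instead add a small inward vector field, solve the perturbed equation, and pass to the limit; see \cite[Ch.~4]{Blanchini2015} and, recently, \cite{Cohen2026}. The scalar comparison method of \cite{Konda2019} avoids all three, but it excludes rates such as $\alpha(s)=3|s|^{2/3}$, which Type-II ZCBFs allow. For stability, \cite{ShawCortez2022} builds a piecewise Lyapunov function, uses positive limit sets and the proof of LaSalle's theorem \cite{LaSalle1960,Khalil2002}, and then applies class-$\mathcal{K}$ bounds and a stability criterion for sets.

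We prove the whole theorem without these tools. Our first contribution is a proof of safety that replaces a solution $x(t)$ by the explicit curve $x(t)+\eta tv$, where $v$ is an inward normal. The chain rule and one Lipschitz estimate, for one $\eta$ and at one instant, finish the argument. No equation is solved, no inequality is integrated, and no limit of curves is taken. Our second contribution is a proof of asymptotic stability that needs only compactness and continuous dependence on the initial state. Under the compactness, sign, and LaSalle-type conditions of \cite{ShawCortez2022}, it gives uniform convergence, removes a connectedness assumption, and weakens boundedness of solutions to existence for all time.

Both devices have classical antecedents. Adding a small term to a solution to make an inequality strict is a staple of the theory of differential inequalities \cite{Walter1970}, and the strict boundary condition appears in \cite[Thm.~3]{Nagumo1942}. Maximizing a monotone quantity over a compact invariant set is a familiar variant of the Barbashin--Krasovskii--LaSalle argument. We claim only the short proof that they yield here. Explicit bounds on the time spent in a boundary layer, given an auxiliary function, are obtained in \cite{Han2026}.

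\textit{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $\partial\set{E}$ for the boundary of $\set{E}$, and $\|x\|_{\set{E}}=\inf_{w\in\set{E}}\|x-w\|$. Lie derivatives are $L_fh=\nabla h^Tf$ and $L_gh=\nabla h^Tg$. A function on $\R_{\ge0}$ is of class $\mathcal{K}$ if it is continuous, strictly increasing, and zero at zero. We say that \emph{no solution can stay identically in} $\Omega$ if every solution that meets $\Omega$ is outside $\Omega$ at some later time.

\section{Background}

\subsection{Systems and Constraint Sets}

Let $\set{X}\subseteq\R^n$ be open, let $f$ and $g$ be locally Lipschitz on $\set{X}$, and consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad u\in\set{U}\subseteq\R^m .
\end{equation}
A locally Lipschitz feedback $u(x)$ gives a locally Lipschitz field $F=f+gu$. Each initial state $z\in\set{X}$ then has a unique solution $x(t,z)$, or briefly $x(t)$, on a maximal interval $\set{I}\subseteq\R_{\ge0}$. We use two further textbook facts \cite[Ch.~3]{Khalil2002}:
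\begin{itemize}
\item[(F1)] For each $t\ge0$, the map $z\mapsto x(t,z)$ has an open domain and is continuous.
\item[(F2)] A solution that remains in a compact subset of $\set{X}$ exists for all $t\ge0$.
\end{itemize}

For a continuously differentiable $h:\set{X}\to\R$, put $\dot h=\nabla h^TF$ and
\begin{equation}\label{eq:C}
\set{C}=\{x\in\set{X}:h(x)\ge0\}.
\end{equation}
We take $\set{C}$ to be non-empty and, as in \cite[Def.~1]{ShawCortez2022}, closed. Remark~\ref{rem:closed} treats sets that are closed only relative to $\set{X}$.

\begin{definition}\label{def:safe}
The closed loop is \emph{safe} with respect to $\set{C}$ if no solution starting in $\set{C}$ leaves it. The set $\set{C}$ is \emph{asymptotically stable} if for each $\varepsilon>0$ there is a $\delta>0$ such that every solution with $\dC{x(0)}<\delta$ exists and satisfies $\dC{x(t)}<\varepsilon$ for all $t\ge0$, and has $\dC{x(t)}\to0$ as $t\to\infty$.
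\end{definition}

\section{Type-II ZCBFs}

\subsection{Safety and Robustness}

We first recall the notions introduced in \cite{ShawCortez2022}. Two conditions are placed on a rate $\alpha:\R\to\R$.

\begin{property}\label{prop:1}
$\alpha$ is continuous, and is of class $\mathcal{K}$ on $\R_{\ge0}$.
\end{property}

\begin{property}\label{prop:2}
$\alpha(s)\le0$ whenever $s<0$.
\end{property}

For $a,b>0$, define
\begin{equation}\label{eq:A}
\set{A}=\{x\in\set{X}:-b\le h(x)\le a\},\qquad \set{D}=\set{C}\cup\set{A}.
\end{equation}

\begin{definition}[\cite{ShawCortez2022}]
Given $\set{A}$ and a rate $\alpha$ with Property~\ref{prop:1}, we call $h$ a \emph{Type-II ZCBF} if $\sup_{u\in\set{U}}[L_fh+L_gh\,u+\alpha(h)]\ge0$ on $\set{A}$.
\end{definition}

A feedback $u:\set{X}\to\set{U}$ is \emph{admissible} if it is locally Lipschitz and its closed loop satisfies
\begin{equation}\label{eq:barrier}
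\dot h(x)\ge-\alpha(h(x)),\qquad x\in\set{A}.
\end{equation}

\begin{thm}\label{thm:main}
Let $h$ be a Type-II ZCBF for \eqref{eq:sys}, with $\set{C}$ closed and $\nabla h\ne0$ on $\partial\set{C}$, and let $u$ be an admissible feedback.
\begin{itemize}
\item[(i)] The closed loop is safe with respect to $\set{C}$.
\item[(ii)] Suppose also that $\set{A}$ is compact, that $\alpha$ has Property~\ref{prop:2}, and that no solution can stay identically in
\[
\Omega=\{x\in\set{D}\setminus\set{C}:\dot h(x)=0\}.
\]
Then for each $\varepsilon>0$ there are $\delta,T>0$ such that $\dC{x(t)}<\varepsilon$ holds
\begin{itemize}
\item[a)] for all $t\in\set{I}$, if $\dC{x(0)}<\delta$;
\item[b)] for all $t\in\set{I}$ with $t\ge T$, if $h(x(0))>-b$.
\end{itemize}
In particular, if the solutions starting in some neighborhood of $\set{C}$ exist for all $t\ge0$, then $\set{C}$ is asymptotically stable.
\end{itemize}
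\end{thm}

\begin{proof}
(i) Since $\alpha(0)=0$, \eqref{eq:barrier} gives
\begin{equation}\label{eq:zero}
\nabla h^TF\ge0\quad\text{wherever } h=0 .
\end{equation}
Suppose that a solution starts in $\set{C}$ and is later outside it. Restarting the clock at the last preceding time in $\set{C}$, we have $p:=x(0)\in\partial\set{C}$ and $h(x(t))<0$ for all small $t>0$. Let $v=\nabla h(p)/\|\nabla h(p)\|$. Choose an open ball $\set{B}\subseteq\set{X}$ about $p$ on which $F$ has a Lipschitz constant $L$ and $\nabla h^Tv>\frac12\|\nabla h\|$.

Fix $\tau>0$ so small that $L\tau\le\frac12$, $x([0,\tau])\subset\set{B}$, and $h(x(\tau))<0$. Then fix $\eta>0$ so small that the curve
\[
y(t)=x(t)+\eta tv,\qquad 0\le t\le\tau,
\]
also lies in $\set{B}$ and has $h(y(\tau))<0$. As $h(y(0))=0$, the function $h\circ y$ has a last zero $s\in[0,\tau)$. It is negative after $s$, so $(h\circ y)'(s)\le0$. But $\|x(s)-y(s)\|=\eta s$, and \eqref{eq:zero} applies at $y(s)$. With $w=\nabla h(y(s))$, and with $x,y$ evaluated at $s$,
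\begin{align*}
(h\circ y)'(s)&=w^TF(y)+w^T\big(F(x)-F(y)\big)+\eta\,w^Tv\\
&>0-L\eta s\|w\|+\tfrac12\eta\|w\|\ \ge\ 0,
\end{align*}
a contradiction.

(ii) Property~\ref{prop:2} and \eqref{eq:barrier} give
\begin{equation}\label{eq:layer}
\dot h\ge0\quad\text{on }\set{D}\setminus\set{C}=\{-b\le h<0\}.
\end{equation}
For $0<c\le b$, no solution can leave the open set $\set{N}_c=\{h>-c\}$. Indeed, just before first reaching the level $-c$ it would lie in $\set{D}\setminus\set{C}$, where $h$ cannot decrease.

Fix $\varepsilon>0$. On the compact set $\{x\in\set{A}:\dC{x}\ge\varepsilon\}$ the function $h$ is negative, so $h\le-c$ there for some $c\in(0,b]$. Since $\set{N}_c\subseteq\set{C}\cup\set{A}$, we have $\dC{x}<\varepsilon$ on $\set{N}_c$. It remains to show that the solutions in a) start in $\set{N}_c$, and that those in b) reach it by a common time $T$.

a) The set $\partial\set{C}\subseteq\set{A}$ is compact, so the open set $\set{N}_c\supseteq\set{C}$ contains all points within some distance $\delta>0$ of $\partial\set{C}$. A segment joining a point outside $\set{C}$ to a point of $\set{C}$ meets $\partial\set{C}$. Hence $\dC{x}<\delta$ implies $x\in\set{N}_c$.

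b) Let $\set{K}=\{-b\le h\le-c\}$, a compact subset of $\set{D}\setminus\set{C}$. By (F1), the sets
\[
\set{W}_t=\{z\in\set{X}:x(t,z)\text{ exists and is not in }\set{K}\}
\]
are open. So $\set{M}=\set{K}\setminus\bigcup_{t\ge0}\set{W}_t$, the set of states whose solutions never leave $\set{K}$, is compact. If $\set{M}\ne\emptyset$, start a solution at a maximizer of $h$ on $\set{M}$. This solution remains in $\set{M}$, so $h$ cannot exceed its initial value, and by \eqref{eq:layer} it cannot decrease. Thus $h$ is constant along it and it stays identically in $\Omega$, which is excluded.

The sets $\set{W}_t$ therefore cover $\set{K}$, and by compactness those with $t\le T$ already do so for some $T>0$. A solution starting in $\set{N}_b$ is thus outside $\set{K}$ at some time $t\le T$. It is still in $\set{N}_b$, so it is then in $\set{N}_b\setminus\set{K}=\set{N}_c$.

For the last assertion, choose $\delta$ in a) after intersecting $\set{N}_c$ with an open neighborhood of $\set{C}$ from which solutions exist for all time. Such solutions start in $\set{N}_b$, so b) gives $\dC{x(t)}\to0$.
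\end{proof}

\begin{cor}\label{cor:compact}
If the hypotheses of Theorem~\ref{thm:main}(ii) hold and $\set{D}$ is compact, then $\set{C}$ is asymptotically stable.
\end{cor}
\begin{proof}
Solutions starting in $\set{N}_b$ remain in $\set{N}_b\subseteq\set{D}$, so they exist for all $t\ge0$ by (F2).
\end{proof}

Theorem~\ref{thm:main} contains \cite[Thm.~1]{ShawCortez2022}, whose part (ii) assumes in addition that $\set{D}$ is connected and that solutions are defined and bounded for all $t\ge0$. Likewise, Corollary~\ref{cor:compact} is \cite[Cor.~1]{ShawCortez2022} without connectedness.

The proof in \cite{ShawCortez2022}, though not the statement, also treats the outer level $h=-b$ as part of the region of attraction. This is correct when $\nabla h\ne0$ on that level. The argument of (i), applied to $h+b$, then shows that solutions cannot leave $\set{D}$, and the argument of b) works with $\set{D}$ in place of $\set{N}_b$. The next example shows that in general the strict inequality in b) is needed.

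\begin{example}
On $\R^2$, take $g=0$ and $F(x)=(x_1-x_1^3,\,-x_2)$, so that all solutions are bounded. Let $V=(x_1-1)^2+x_2^2$, let $\set{E}$ be the disc $\{V\le\frac14\}$, and let $\set{L}=[-1,1]\times\{\frac12\}$, a segment touching $\set{E}$. Put $a=b=\frac1{64}$, $\alpha(s)=\max\{s,0\}$, and
\[
h(x)=\big(\max\{\tfrac14-V,0\}\big)^2-\|x\|_{\set{E}}^2\,\|x\|_{\set{L}}^2-b .
\]
This function is continuously differentiable because $\set{E}$ and $\set{L}$ are convex. We have $\set{C}=\{V\le\frac18\}$ with $\nabla h\ne0$ on $\partial\set{C}$, and $\set{D}=\set{E}\cup\set{L}$ is compact and connected. The derivative
\[
\dot V=-2x_1(1+x_1)(x_1-1)^2-2x_2^2
\]
is negative on $\set{E}$ except at its center. Hence $\dot h\ge0$ on $\set{D}$ and $\Omega=\partial\set{E}\cup\set{L}$, which every solution leaves at once. All hypotheses of \cite[Thm.~1]{ShawCortez2022} hold, yet the solution from $(-1,\frac12)\in\set{D}$ tends to $(-1,0)\notin\set{C}$.
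\end{example}

\begin{remark}\label{rem:closed}
Closedness of $\set{C}$ in $\R^n$ was used only to find $\delta$. If $\set{C}$ and its boundary are taken relative to $\set{X}$, the proof still gives (i), b), and a) for all $x(0)$ in the neighborhood $\set{N}_c$ of $\set{C}$. The $\delta$ of Definition~\ref{def:safe} may then fail to exist. For instance, take $\set{X}=\R\setminus\{0\}$, $a=b=1$, and $\alpha(s)=s$, with $F=h=2-x$ for $x>0$ and with $F=0$, $h=-2$ for $x<0$. There are equilibria at arbitrarily small positive distance from $\set{C}=(0,2]$.
\end{remark}

\section{Application to Mixed-Initiative Control}

In \cite{ShawCortez2022}, an admissible feedback $u_s$ is blended with a locally Lipschitz nominal feedback $u_{nom}:\set{X}\to\set{U}$ through
\begin{equation}\label{eq:mix}
u^*=\big(1-\phi(h)\big)u_s+\phi(h)\,u_{nom},
\end{equation}
where $\phi:\R\to[0,1]$ is locally Lipschitz, equals $0$ on $(-\infty,0]$, and equals $1$ on $[a,\infty)$. This feedback may violate \eqref{eq:barrier} inside $\set{C}$, but the proof above applies to it unchanged. The safety and input statements below are those of \cite[Thm.~2]{ShawCortez2022}, with the gradient condition made explicit.

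\begin{proposition}
Let $\set{U}$ be convex, and let $h$ and $u_s$ satisfy the hypotheses of Theorem~\ref{thm:main}(i). Then $u^*$ is locally Lipschitz, takes values in $\set{U}$, and makes \eqref{eq:sys} safe with respect to $\set{C}$. If the hypotheses of Theorem~\ref{thm:main}(ii) hold for $u_s$, then a) and b) hold for $u^*$.
\end{proposition}
\begin{proof}
The first two claims follow from \eqref{eq:mix} and convexity. The proof of Theorem~\ref{thm:main} uses \eqref{eq:barrier} only through \eqref{eq:zero} and \eqref{eq:layer}. These two inequalities and the condition on $\Omega$ involve only states with $h\le0$, where $u^*=u_s$.
\end{proof}

\section{Conclusion}

We proved the safety and stability theorem for Type-II ZCBFs by tilting a trajectory and by maximizing the barrier function over a trapped set. Under the compactness, sign, and LaSalle-type conditions of Theorem~\ref{thm:main}(ii), solutions that start in $\{h>-b\}$ and exist for all time approach the safe set uniformly. The time $T$ comes from compactness and is not explicit. Estimating it would require a quantitative form of the condition on $\Omega$.

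\end{document}
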